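# On a Short Lyapunov Analysis of Composite Adaptive Finite-Time Control of a Class of Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the stability results of Cruz-Zavala, Moreno and Loría on composite adaptive set-point control of fully actuated Euler–Lagrange systems with uncertain potential energy. We keep their hypotheses: global bounds on the inertia, Coriolis and gravity terms, matched feedback exponents, and a sufficiently small position gain in the adaptation law. The origin of the error system is then uniformly globally stable, and the regulation errors tend to zero without any excitation. Moreover, the regulation and estimation errors vanish once the integral of the excitation signal reaches a threshold which, for a given plant and given gains, depends only on the size of the initial errors. Both uniform finite-time results of those authors follow from this fact. The proof is built from the energy and one cross term, and it uses no theory of homogeneous systems.

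## 1 Introduction

Adaptive control makes it possible to regulate an Euler–Lagrange (EL) system whose potential forces depend linearly on unknown parameters. A Proportional–Derivative (PD) law with adaptive gravity compensation suffices for this purpose, as Tomei [2] showed by adding a position–momentum cross term to the energy. Composite schemes [3] also feed a prediction error to the estimator. Convergence of the estimates is a separate matter, since a plant that comes to rest provides little excitation.

Dynamic Regressor Extension and Mixing (DREM) [4] reduces a vector regression to scalar ones with a common regressor. It has led to Finite-Time (FT) estimators that do not need persistent excitation [5], and to a least-squares estimator for which Interval Excitation (IE) is enough [6].

For known parameters, FT regulation by PD laws with fractional powers is usually proved in one of two ways. The first combines asymptotic stability with a homogeneous approximation of negative degree; see, *e.g.,* [7]. The second constructs a strict Lyapunov function, as in [8], and applies the criterion of Bhat and Bernstein [9]. For constant inertia, a short construction from powers of the energy and a cross term is given in [10, Theorems 3.2–3.3]. These arguments concern autonomous loops without adaptation.

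Recently, Cruz-Zavala, Moreno and Loría [1] combined such a PD law with a composite DREM estimator. Their main result is uniform global FT stability at an arbitrary set-point, under either of two excitation conditions [1, Propositions 3 and 4]. The difficulty is that the plant and the estimator drive each other, while the damping of the estimator varies with time and may vanish. Their analysis, the only one known to us, involves four successive Lyapunov functions, thirteen lemmata and homogeneity in the bi-limit.

Here we reprove Propositions 1–4 and Corollary 1 of [1], without using any result of that paper. Let $E$ be the energy of the error system, $X$ the saturated cross term, and $N$ a saturated version of the artificial potential energy. We use the two functions

$$
V=E+\varepsilon X,\qquad W=KV^{(5-b)/2}+NX,
$$

where $b$ is the exponent of the derivative action. The function $V$ is, up to a factor, the first Lyapunov function of [1] with one term removed. Adding an auxiliary term to a function of a weak Lyapunov function is also a known device; see [1, 10] and, for general time-varying systems, Mazenc and Nešić [11].

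The simplification comes from the choice of the product $NX$. Its derivative is estimated by the product rule from the bound on $\dot X$ that is already needed for $V$. The resulting error terms are absorbed by a single power of $V$, on the whole state space and regardless of the excitation. In addition, asymptotic regulation follows from $V$ alone, so the function constructed for that purpose in [1] is not needed.

Sections 2 and 3 recall the model and the controller. Section 4 contains the stability statements, numbered as in [1], and Section 5 concludes. Three short computations are given in Appendix A, and two textbook lemmata are stated in Appendix B. Since the controller is unchanged, we refer to [1] for simulations.

**Notation.** For $s>0$, let $\lceil v\rfloor^s:=|v|^s\operatorname{sign}(v)$. This map and $\tanh$ act on vectors componentwise. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\lambda_m\{\cdot\}$ for the smallest eigenvalue. We use freely that $\|v\|^s\le\sum_i|v_i|^s\le m\|v\|^s$ for $v\in\mathbb R^m$ and $1\le s\le2$.

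The relation $A\lesssim B$ means that $A\le kB$, where $k>0$ depends only on the dimensions, the exponents, the gains and the constants in Assumption 1. In particular, $k$ does not depend on the state, the time, the set-point or the excitation. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

## 2 Model and problem statement

The plant is

$$
M(q)\ddot q+C(q,\dot q)\dot q+\nabla\mathcal U(q)=\tau,\qquad q,\tau\in\mathbb R^n. \tag{1}
$$

The symmetric inertia matrix $M$ and the potential energy $\mathcal U$ are linear combinations of known smooth functions. Their unknown constant coefficients form the vectors $\theta_M$ and $\theta_U$, respectively. Thus $\nabla\mathcal U(q)=\Psi(q)\theta_U$ with $\Psi$ known. The Coriolis matrix $C$ is given by the Christoffel symbols of $M$, so that $\dot M=C+C^\top$. Of the properties in [1, Section 2], we need only the following.

**Assumption 1.** There are positive constants $\mu_m,\mu_M,L_c,k_\Psi$ such that, for all $q$ and $\dot q$,

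$$
\mu_mI\le M(q)\le\mu_MI,\qquad \|C(q,\dot q)\|\le L_c\|\dot q\|,\qquad \|\Psi(q)\|\le k_\Psi .
$$

Given any $q_d\in\mathbb R^n$, let $e_1:=q-q_d$, $e_2:=\dot q$ and $\tilde\theta:=\hat\theta_U-\theta_U$, where $\hat\theta_U$ is an estimate of $\theta_U$. The aim is to bring $x:=(e_1,e_2,\tilde\theta)$ to zero in a time that is uniformly bounded on bounded sets of initial conditions. The control law of [1] is

$$
\tau=-P\lceil e_1\rfloor^a-D\lceil e_2\rfloor^b-D_Le_2+\Psi(q)\hat\theta_U, \tag{2}
$$

with

$$
a=\frac{2r_2-r_1}{r_1},\qquad b=\frac{2r_2-r_1}{r_2},\qquad 2r_2>r_1>r_2>0. \tag{3}
$$

We use (3) only through its consequences

$$
0<a<b<1,\qquad (1+a)(2-b)=2. \tag{4}
$$

## 3 Composite adaptive finite-time control

Let $h:=\tanh(e_1)$. The adaptation law analyzed in [1] is

$$
\dot{\hat\theta}_U=-\Gamma\Psi(q)^\top\big[\gamma_1d_1h+(\gamma_1+\gamma_2)e_2\big]
-(\gamma_1+\gamma_2)\Gamma\Upsilon_U\frac{\lceil\Delta\rfloor^d}{1+|\Delta|^{b+d}}\big\lceil\Delta\hat\theta_U-Y_U\big\rfloor^b, \tag{5}
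$$

where $\gamma_1,\gamma_2,d_1,d>0$. The scalar $\Delta$ and the vector $Y_U$ are computable signals that satisfy $Y_U=\Delta\theta_U$.

These signals are obtained in two steps. First, the power balance or the force balance of (1) is passed through stable linear filters, whose inputs are continuous functions of $(q,\dot q,\tau)$. This gives a regression $y=\Omega\theta$ for $\theta=(\theta_M,\theta_U)\in\mathbb R^l$. Second, the regression is extended and mixed in one of two ways. We recall the equations that determine $\Delta$.

**Least-squares extension with forgetting factor** [6]. For $\alpha,\beta_0,f_0>0$ and $\xi\ge1/f_0$,

$$
\begin{aligned}
\dot F&=-\alpha F\Omega^\top\Omega F+\beta F, & F(0)&=I/f_0,\\
\dot z&=-\beta z, & z(0)&=1,\\
\beta&=\beta_0\big(1-\|F\|/\xi\big), & \Delta&=\det(I-zf_0F).
\end{aligned} \tag{6}
$$

**Kreisselmeier's extension.** For $\lambda_2,\lambda_3>0$,

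$$
\dot\Phi_2=-\lambda_2\Phi_2+\lambda_3\Omega^\top\Omega,\qquad \Phi_2(0)=0,\qquad \Delta=\det\Phi_2 .
$$

In both cases $Y_U$ is computed from one further state, which obeys a linear differential equation driven by these signals; see [1, Section 3].

## 4 Stability analysis

Define

$$
G:=(\gamma_1+\gamma_2)\Gamma,\qquad \varepsilon:=\frac{\gamma_1d_1}{\gamma_1+\gamma_2},\qquad \zeta(t):=\frac{|\Delta(t)|^{b+d}}{1+|\Delta(t)|^{b+d}} .
$$

Equations (1), (2) and (5) give the error system [1, Eq. (29)]:

$$
\dot e_1=e_2, \tag{7a}
$$

$$
M\dot e_2=-P\lceil e_1\rfloor^a-D\lceil e_2\rfloor^b-D_Le_2-Ce_2+\Psi\tilde\theta, \tag{7b}
$$

$$
G^{-1}\dot{\tilde\theta}=-\Psi^\top(e_2+\varepsilon h)-\zeta(t)\Upsilon_U\lceil\tilde\theta\rfloor^b . \tag{7c}
$$

Here $M$, $C$ and $\Psi$ are evaluated at $q=e_1+q_d$ and $\dot q=e_2$.

As in [1], we treat (7) as a time-varying system. Except in Proposition 4, $\zeta$ may be *any* continuous function with values in $[0,1]$. This covers both extensions, whatever the initial states of their filters. Uniqueness of solutions is not assumed, and the statements apply to every solution.

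**Assumption 2.** The gains $P,D,D_L,\Gamma,\Upsilon_U$ are diagonal and positive definite, (3) holds, and $0<\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0$, given in (12), depends only on $n,a,\mu_m,\mu_M,L_c,P,D$ and $D_L$.

In [1], both $d_1$ and $\gamma_1/(\gamma_1+\gamma_2)$ are required to be sufficiently small. Assumption 2 asks this only of their product.

**Proposition 1 (UGS).** *Under Assumptions 1 and 2, the origin of (7) is uniformly globally stable. That is, there is $\chi\in\mathcal K_\infty$, independent of $q_d$ and $\zeta$, such that every maximal solution starting at a time $t_\circ\ge0$ exists for all $t\ge t_\circ$ and satisfies $\|x(t)\|\le\chi(\|x(t_\circ)\|)$.*

*Proof.* Let $p_m:=\lambda_m\{P\}$ and

$$
\begin{gathered}
E:=\frac{e_1^\top P\lceil e_1\rfloor^a}{1+a}+\frac12e_2^\top Me_2+\frac12\tilde\theta^\top G^{-1}\tilde\theta,\\
X:=h^\top Me_2,\qquad N:=\|h\|^{1+a}.
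\end{gathered} \tag{8}
$$

These functions of $x$ are continuously differentiable, and

$$
E\asymp\|e_1\|^{1+a}+\|e_2\|^2+\|\tilde\theta\|^2 . \tag{9}
$$

Since $\dot M=C+C^\top$, the energy balance along (7) is

$$
\dot E=-e_2^\top D\lceil e_2\rfloor^b-e_2^\top D_Le_2-\zeta\,\tilde\theta^\top\Upsilon_U\lceil\tilde\theta\rfloor^b-\varepsilon h^\top\Psi\tilde\theta . \tag{10}
$$

The cross term is estimated in Appendix A.1, with the following outcome.

**Claim 1.** *There are $k_1,k_2>0$, depending only on $n,a,\mu_m,\mu_M,L_c,P,D$ and $D_L$, such that*

$$
|X|\le k_1E,\qquad \dot X\le-\frac{p_m}{2}N+k_2\|e_2\|^2+h^\top\Psi\tilde\theta . \tag{11}
$$

Set

$$
\varepsilon_0:=\min\Big\{\frac1{2k_1},\ \frac{\lambda_m\{D_L\}}{k_2}\Big\},\qquad V:=E+\varepsilon X . \tag{12}
$$

Then $E/2\le V\le3E/2$. In $\dot E+\varepsilon\dot X$ the terms containing $\Psi$ cancel, and $e_2^\top D_Le_2$ absorbs $\varepsilon k_2\|e_2\|^2$. Hence

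$$
V\asymp E,\qquad \dot V\le-c_0S,\qquad S:=N+\|e_2\|^{1+b}+\zeta\|\tilde\theta\|^{1+b}, \tag{13}
$$

with $c_0:=\min\{\varepsilon p_m/2,\lambda_m\{D\},\lambda_m\{\Upsilon_U\}\}$. Thus $V$ does not increase. By (9), it lies between two $\mathcal K_\infty$ functions of $\|x\|$, and the statement follows. $\blacksquare$

**Remark 1.** The filters cannot escape in finite time either. By (13), $x$ is bounded on the interval of existence of the complete loop, and hence so are $y$, $\Omega$ and the states of their filters. Appendix A.3 shows that $F$ and $z$ are bounded. The remaining states obey linear equations with bounded coefficients and inputs.

**Remark 2.** The bound $\varepsilon\le\varepsilon_0$ serves only to obtain (13), and the arguments below apply to any $C^1$ function $V(x)$ that satisfies (13). One such function is $V_1$ in [1, Eq. (33)], whenever [1, Eq. (32)] holds and [1, Eq. (36)] holds with $v_2\ge0$. The numerical range of gains considered there is therefore not lost.

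**Proposition 2 (Asymptotic regulation).** *Under Assumptions 1 and 2, the signals $e_1$, $e_2$ and $\Psi(q)\tilde\theta$ tend to zero along every solution of (7).*

*Proof.* By Proposition 1, $x$ is bounded, and so is $\dot x$, because $0\le\zeta\le1$. Consequently, every continuous function of $x$ is uniformly continuous in $t$ along the solution.

One such function is $N+\|e_2\|^{1+b}$, which is integrable by (13). It tends to zero by Barbalat's lemma (Lemma 2), so $e_1\to0$ and $e_2\to0$.

Another such function is $\dot e_2$, since $\zeta$ does not appear in (7b). As $e_2$ converges, Barbalat's lemma gives $\dot e_2\to0$. Every term of (7b) other than $\Psi\tilde\theta$ now tends to zero, and therefore $\Psi\tilde\theta\to0$. $\blacksquare$

We turn to finite-time convergence. The first assertion of the next statement is the source of all the remaining ones.

**Proposition 3 (Uniform short-FT stability).** *Under Assumptions 1 and 2, there is $\kappa>0$, independent of $q_d$, $\zeta$ and $t_\circ$, with the following property. If $R>0$, $\|x(t_\circ)\|\le R$ and*

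$$
\int_{t_\circ}^{T}\zeta(s)\,ds\ \ge\ \phi_R:=\kappa\big(R^{(1-a)/2}+R^2\big), \tag{14}
$$

*then $x(t)=0$ for all $t\ge T$.*

*In particular, let $\|x(0)\|\le R$, and let $w,\ell,T_s>0$ satisfy*

$$
\int_t^{t+\ell}\zeta(s)\,ds\ge w\quad\forall t\in[0,T_s],\qquad T_s\ge\ell+\frac{2\ell}{w}\phi_R . \tag{15}
$$

*Then $x(t)=0$ for all $t\ge T_R:=\ell+\ell\phi_R/w$, and $T_R\le T_s$. If, for each $R$, (15) holds with the same constants for all such initial conditions, then the origin is uniformly globally FT stable.*

*Proof.* With $V$ as in (12) and a constant $K>0$, consider

$$
W:=KV^{(5-b)/2}+NX . \tag{16}
$$

This function is continuously differentiable. The following is proved in Appendix A.2.

**Claim 2.** *For $K$ sufficiently large, $W\asymp E^{(5-b)/2}$, and there is $c>0$ such that*

$$
\dot W\le-c\,\zeta(t)\min\{W^{\sigma_1},W^{\sigma_2}\},\qquad \sigma_1:=\frac4{5-b},\quad \sigma_2:=\frac{3-b}{5-b}, \tag{17}
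$$

*for all $x$ and $t$. Neither $K$ nor $c$ depends on $q_d$ or $\zeta$.*

Both exponents lie in $(0,1)$. Put

$$
\Lambda:=\frac1c\Big[\frac{W^{1-\sigma_1}}{1-\sigma_1}+\frac{W^{1-\sigma_2}}{1-\sigma_2}\Big].
$$

By (17), $\dot\Lambda\le-\zeta$ wherever $W>0$. By (4), $(1+a)(1-b)=1-a$, so (9) gives

$$
\Lambda\lesssim E^{(1-b)/2}+E\lesssim R^{(1-a)/2}+R^2\qquad\text{for }\|x\|\le R .
$$

We choose $\kappa$ so that $\Lambda\le\phi_R$ whenever $\|x\|\le R$.

Suppose that (14) holds and that $x(t)\ne0$ for some $t\ge T$. Since $W$ does not increase, it is positive on $[t_\circ,t]$. Hence

$$
0<\Lambda(x(t))\le\phi_R-\int_{t_\circ}^t\zeta(s)\,ds\le0,
$$

which is a contradiction. This proves the first assertion.

Under (15), the interval $[0,T_R]\subset[0,T_s]$ contains at least $\phi_R/w$ consecutive windows of length $\ell$. Each contributes at least $w$ to the integral of $\zeta$, so (14) holds with $t_\circ=0$ and $T=T_R$. Uniform global stability is given by Proposition 1. $\blacksquare$

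**Remark 3.** The statement of [1, Proposition 3] leaves $\phi_R$ unspecified. Its proof takes $\phi_R$ to be a threshold determined by $R$, the plant and the gains, and we read it in the same way. We do not reproduce the particular value obtained there, nor the intermediate inequality [1, Eq. (49)], which has a sum of two powers where (17) has a minimum.

That inequality needs a correction. At $e_1=e_2=0$, the function $V_{FT}$ of [1] satisfies $-\dot V_{FT}\asymp\zeta\|\tilde\theta\|^{b-1}V_{FT}$, and $V_{FT}\asymp\|\tilde\theta\|^3$ for small $\tilde\theta$. A power $V_{FT}^\sigma$ can thus appear in such a sum only if $(2+b)/3\le\sigma<1$. This excludes both the second exponent printed in [1, Claim 2], which equals $2(4-b)/3$, and its reciprocal, which is used in [1, Appendix A.4].

**Proposition 4 (UFT under IE).** *Let Assumptions 1 and 2 hold, and let $\Delta$ be generated by the least-squares extension (6). Suppose that $\|x(0)\|\le R$ and that, for some $\mu,T_{IE}>0$ and $t_1\ge0$,*

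$$
\int_{t_1}^{t_1+T_{IE}}\Omega(s)^\top\Omega(s)\,ds\ge\mu I . \tag{18}
$$

*Then $x(t)=0$ for all*

$$
t\ \ge\ t_1+T_{IE}+\phi_R\Big[1+\Big(1+\frac{f_0}{\alpha\mu}\Big)^{l(b+d)}\Big]. \tag{19}
$$

*In particular, if (18) holds uniformly on each bounded set of initial conditions of the complete loop, then the settling time is uniformly bounded on each such set, and the origin is uniformly globally FT stable.*

*Proof.* We need a property of the estimator of [6]. To keep the argument self-contained, we prove it in Appendix A.3.

**Claim 3.** *Under (18), $\Delta(t)\ge\Delta_m:=\big(1+f_0/(\alpha\mu)\big)^{-l}$ for all $t\ge t_1+T_{IE}$.*

Therefore $\zeta(t)\ge\big(1+\Delta_m^{-(b+d)}\big)^{-1}$ for $t\ge t_1+T_{IE}$. It follows that (14) holds with $t_\circ=0$ and $T$ equal to the right-hand side of (19). Propositions 1 and 3 give the result. $\blacksquare$

The last statement requires no excitation.

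**Corollary 1.** *Let Assumptions 1 and 2 hold, and let a solution of (7) satisfy $\Psi(q(t))\tilde\theta(t)=0$ for all $t\ge T_\theta$. If $R>0$ and $\|(e_1,e_2)(T_\theta)\|\le R$, then $e_1(t)=e_2(t)=0$ for all $t\ge T_\theta+\phi_R$.*

*Proof.* For $t\ge T_\theta$, the triple $(e_1,e_2,0)$ solves (7) with $\Psi$ replaced by $0$ and $\zeta$ replaced by $1$. That system satisfies Assumptions 1 and 2 with the same constants. Apply Proposition 3 to it with $t_\circ=T_\theta$. $\blacksquare$

## 5 Conclusions

Under Assumptions 1 and 2, the stability properties of the controller of [1] follow from the energy balance (10) and the cross-term estimate (11). Their linear combination gives uniform global stability and asymptotic regulation. Multiplying the same cross term by $N$ gives the global inequality (17), and with it the criterion (14) for finite-time convergence. The short-time condition and, for the least-squares extension, interval excitation are two ways of meeting that criterion.

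## Appendix A. Details of the proofs

### A.1 On the cross term $X$: proof of Claim 1

We have $|h_i|\le\min\{|e_{1i}|,1\}$ and $\|\dot h\|\le\|e_2\|$. From (4) and $\|h\|\le\sqrt n$,

$$
\|h\|=N^{1-b/2},\qquad \|h\|\le\sqrt n\,N^{1/2}. \tag{20}
$$

Moreover, $N\le\|e_1\|^{1+a}\le2E/p_m$ and $\|e_2\|^2\le2E/\mu_m$. Hence

$$
|X|\le\mu_M\sqrt n\,N^{1/2}\|e_2\|\le k_1E,\qquad k_1:=2\mu_M\sqrt{n/(p_m\mu_m)} .
$$

By (7b) and $\dot M=C+C^\top$,

$$
\dot X=\big[\dot h^\top Me_2+h^\top C^\top e_2\big]-h^\top P\lceil e_1\rfloor^a-h^\top\big[D\lceil e_2\rfloor^b+D_Le_2\big]+h^\top\Psi\tilde\theta .
$$

The first bracket is at most $(\mu_M+\sqrt nL_c)\|e_2\|^2$. Since $h_i$ and $e_{1i}$ have the same sign,

$$
h^\top P\lceil e_1\rfloor^a\ge p_m\sum_i|h_i|^{1+a}\ge p_mN .
$$

By (20) and $\|\lceil e_2\rfloor^b\|\le\sqrt n\|e_2\|^b$, the damping term is bounded in absolute value by

$$
\sqrt n\,\|D\|\,N^{1-b/2}\big(\|e_2\|^2\big)^{b/2}+\sqrt n\,\|D_L\|\,N^{1/2}\big(\|e_2\|^2\big)^{1/2}.
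$$

By Young's inequality (Lemma 1), each summand is at most $p_mN/4$ plus a constant times $\|e_2\|^2$. Adding these bounds gives (11). $\blacksquare$

### A.2 On the function $W$: proof of Claim 2

Let $\rho:=\sqrt V$. By (9), (13) and (20),

$$
N\lesssim\rho^2,\qquad \|h\|\lesssim\rho^{2-b},\qquad \|e_2\|\lesssim\rho,\qquad \|\tilde\theta\|\lesssim\rho . \tag{21}
$$

In particular, $|NX|\lesssim\rho^{5-b}$.

Since $|\dot N|\le2\|h\|^a\|e_2\|$, we have $|\dot NX|\le2\mu_MN\|e_2\|^2$. The product rule, (11) and (21) then yield

$$
\frac{d}{dt}(NX)+\frac{p_m}2N^2\ \lesssim\ \big(N\|e_2\|^{1-b}\big)\|e_2\|^{1+b}+\big(\|h\|\,\|\tilde\theta\|\big)N\ \lesssim\ \rho^{3-b}S .
$$

On the other hand, by (13),

$$
\frac d{dt}V^{(5-b)/2}=\frac{5-b}2\,\rho^{3-b}\,\dot V\le-2c_0\rho^{3-b}S .
$$

Hence, for $K$ sufficiently large,

$$
W\asymp\rho^{5-b},\qquad -\dot W\ge\frac{p_m}2N^2+\rho^{3-b}S . \tag{22}
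$$

It remains to bound the right-hand side from below. By (9) and (13), the largest of $\|e_1\|^{1+a}$, $\|e_2\|^2$ and $\|\tilde\theta\|^2$ is $\gtrsim\rho^2$.

- If it is the second or the third, then $S\gtrsim\zeta\rho^{1+b}$, so $\rho^{3-b}S\gtrsim\zeta\rho^4$.
- If it is the first, then $\|h\|\ge\tanh(\|e_1\|/\sqrt n)\gtrsim\min\{\|e_1\|,1\}$ gives $N\gtrsim\min\{\rho^2,1\}$. Thus $N^2\gtrsim\rho^4$ when $\rho\le1$, and $\rho^{3-b}S\gtrsim\rho^{3-b}$ when $\rho\ge1$.

Since $\zeta\le1$, in every case $-\dot W\gtrsim\zeta\min\{\rho^4,\rho^{3-b}\}$. In view of $W\asymp\rho^{5-b}$, this is (17). $\blacksquare$

### A.3 On the determinant $\Delta$: proof of Claim 3

The matrix $F$ is symmetric, because $F^\top$ solves the same locally Lipschitz initial value problem. Since $\dot F=(\beta I-\alpha F\Omega^\top\Omega)F$, Liouville's formula shows that $\det F$ never vanishes. Hence $F$ stays positive definite.

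On any interval where $\|F\|>\xi$, we have $\beta<0$ and $\dot F\le0$, so $\|F\|$ cannot increase there. As $\|F(0)\|\le\xi$, it follows that $\|F\|\le\xi$ at all times. Consequently, $0\le\beta\le\beta_0$ and $0<z\le1$.

Let $H:=(zf_0F)^{-1}$. By (6),

$$
H(0)=I,\qquad \dot H=\frac{\alpha}{zf_0}\,\Omega^\top\Omega\ \ge\ \frac\alpha{f_0}\,\Omega^\top\Omega .
$$

Under (18), $H(t)\ge(1+\alpha\mu/f_0)I$ for $t\ge t_1+T_{IE}$. Each of the $l$ eigenvalues of $I-H^{-1}$ is then at least $\big(1+f_0/(\alpha\mu)\big)^{-1}$. Since $\Delta=\det(I-H^{-1})$, the claim follows. $\blacksquare$

## Appendix B. Technical lemmata

**Lemma 1 (Young's inequality).** *For $r,s\ge0$, $\eta>0$ and $\nu\in(0,1)$,*

$$
r^{1-\nu}s^\nu\le\eta r+\eta^{1-1/\nu}s .
$$

*Proof.* The left-hand side is a weighted geometric mean of the two terms on the right. $\blacksquare$

**Lemma 2 (Barbalat; [12, Lemma 8.2]).** *If $g:[t_\circ,\infty)\to\mathbb R^m$ is uniformly continuous and $\int_{t_\circ}^tg(s)\,ds$ has a finite limit as $t\to\infty$, then $g(t)\to0$.*
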